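# On the power of simplex bounds for affine policies in two-stage adaptive optimization: a converse and its tightness

Claude

*Autonomous unpublished manuscript*

**Abstract** Affine policies for two-stage robust linear optimization with an uncertain right hand side in a convex compact set $\mathcal U\subseteq\mathbb R^m_+$ can be analyzed by mapping $\mathcal U$ affinely into an inscribed simplex. We determine how much this method can lose. If $\alpha$ is the worst-case ratio of affine policies over all problems on $\mathcal U$, then some simplex and some affine map certify the ratio $O(\alpha^3\ln^3 m)\exp(2\sqrt{\ln\alpha\ln m})$. The exponential term is necessary up to the constant in its exponent. For every fixed $a>1$ and all large $m$, we construct a polytope with $\alpha\le a$ on which no $m+1$ scenarios chosen before the problem data guarantee the ratio $\exp(\frac19\sqrt{\ln a\ln m})$. Thus affine policies have ratio $m^{o(1)}$ exactly when a simplex certifies such a ratio, while no dimension-free converse exists. The upper bound follows from a trade-off between the ratio and the number of scenarios that holds for every finite-dimensional linear space of decision rules containing the constants.

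**Keywords** Robust optimization, Affine policies, Dominating simplex, Low-rank Markov chains

## 1 Introduction

Let $\mathcal U\subseteq\mathbb R^m_+$, $m\ge2$, be nonempty, convex and compact. The two-stage adaptive problem on $\mathcal U$ is

$$
\begin{aligned}
z_{Adapt}(\mathcal U)=\inf\ &\mathbf c^T\mathbf x+\sup_{\mathbf b\in\mathcal U}\mathbf d^T\mathbf y(\mathbf b)\\
&\mathbf A\mathbf x+\mathbf B\mathbf y(\mathbf b)\ge\mathbf b,\quad \mathbf x,\mathbf y(\mathbf b)\ge\mathbf 0,\quad\forall\mathbf b\in\mathcal U .
\end{aligned}\tag{1}
$$

The *data* are arbitrary matrices $\mathbf A,\mathbf B$ with $m$ rows and nonnegative cost vectors $\mathbf c,\mathbf d$. Restricting $\mathbf y$ to affine functions gives the value $z_{Aff}(\mathcal U)$. We write $\alpha(\mathcal U)$ for the least $a\ge1$ such that $z_{Aff}(\mathcal U)\le a\,z_{Adapt}(\mathcal U)$ for all data. This is the best a priori bound that depends on $\mathcal U$ alone.

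**Affine policies.** Ben-Tal et al. (2004) brought affine policies into robust optimization. Bertsimas and Goyal (2012) proved that they are optimal on a simplex, and that their ratio is $O(\sqrt m)$ when $\mathbf A\ge\mathbf 0$. For covering problems on budgeted and packing sets, El Housni and Goyal (2021) and El Housni et al. (2021) obtained bounds that are polylogarithmic in the size of the problem.

**Simplex bounds.** Bertsimas and Bidkhori (2015) proved

$$
\alpha(\mathcal U)\le\frac{\lambda(1+\rho/s)}{\lambda+\rho/s},\tag{2}
$$

where $\lambda$, $\rho$ and $s$ denote the simplex dilation factor, translation factor and symmetry of $\mathcal U$. This improves the bound $1+\rho/s$ of Bertsimas et al. (2011) for static policies. The proof of (2) exhibits a simplex $S\subseteq\mathcal U$, an affine map $\Phi:\mathcal U\to S$ and a number $\sigma\ge1$ with

$$
\mathbf b\le\sigma\,\Phi(\mathbf b),\qquad\forall\mathbf b\in\mathcal U.\tag{3}
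$$

There, $\Phi$ is a contraction toward the point of symmetry. We allow every simplex $S\subseteq\mathcal U$ and every affine map, and call the infimum of $\sigma$ in (3) the *simplex domination factor* $\sigma(\mathcal U)$. It lies between the two sides of (2).

Dominating simplices, with piecewise affine maps, are also the basis of the policies of Ben-Tal et al. (2020) and Thomä et al. (2022). For general sets their guarantee is $O(\sqrt m)$.

**Converse results.** These results use a simplex as a sufficient condition for good performance. Is one also necessary? When right hand sides may be arbitrary affine functions of either sign, Leclère (2026), building on Aubrun et al. (2021), shows that simplices are the only sets on which affine policies are always exact. Problem (1) behaves differently because it is monotone in $\mathbf b$. For example, $\alpha([0,1]^m)=1$. We know of no earlier result showing that a bounded $\alpha(\mathcal U)$ forces $\sigma(\mathcal U)$ to be subpolynomial in $m$.

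Our main contribution is a quantitative answer for Problem (1). For every $\mathcal U$, with $\alpha=\alpha(\mathcal U)$ and an absolute constant $C$,

$$
\alpha\le\sigma(\mathcal U)\le C\alpha^3(\ln m)^3\exp\big(2\sqrt{\ln\alpha\,\ln m}\big).\tag{4}
$$

Moreover, for every fixed $a>1$, as $m\to\infty$,

$$
\exp\Big(\tfrac19\sqrt{\ln a\ln m}\Big)\le\sup_{\mathcal U\subseteq\mathbb R^m_+:\ \alpha(\mathcal U)\le a}\sigma(\mathcal U)\le\exp\Big((2+o(1))\sqrt{\ln a\ln m}\Big).\tag{5}
$$

By (4), a family of sets has $\alpha=m^{o(1)}$ if and only if it has $\sigma=m^{o(1)}$. By (5), affine policies can be within one percent of optimal for all data, while every simplex bound grows faster than any power of $\ln m$. The lower bound holds for nonlinear maps $\Phi$ as well.

Both statements come from a trade-off. Fix $a>1$ and an integer $t\ge1$. If $\alpha(\mathcal U)<a$, then $O(t\,m^{1+1/t}\ln m)$ scenarios guarantee the ratio $9t\,a^{t+2}$. On some sets with $\alpha(\mathcal U)\le a$, the ratio $a^{t+1}/4$ requires $\Omega(m^{1+1/(4t+2)})$ scenarios. The positive result extends to any linear space of decision rules with finitely many fixed basis functions, including the constants. This covers polynomial rules and lifted piecewise affine rules.

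The proofs view a policy as a Markov chain on scenarios, whose transition matrix has low rank. For the upper bound, we run the chain for several steps and sample its intermediate states. For the lower bound, we build a chain in which each step has low rank, but the composition of the steps cannot be dominated through few states.

Section 2 expresses the ratios geometrically. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats two classes of sets for which the loss does not depend on $m$.

## 2 Geometric Properties of Uncertainty Sets

This section removes the data from the problem. The arguments use the scaling of solutions in Bertsimas and Bidkhori (2015) and Ben-Tal et al. (2020). Leclère (2026) gives a related description of affine policies by tensor products of cones.

### 2.1 The Domination Factor of a Set of Scenarios

A finite set $W\subseteq\mathcal U$ *dominates $\mathcal U$ within $\beta\ge1$* if for every $\mathbf b\in\mathcal U$ there is $\mathbf w\in\operatorname{conv}W$ with $\mathbf b\le\beta\mathbf w$. The *covering instance* of $W$ has $\mathbf A=\mathbf 0$, $\mathbf c=\mathbf 0$, the points of $W$ as the columns of $\mathbf B$, and the all-ones vector $\mathbf e$ as $\mathbf d$.

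**Lemma 1** *The set $W$ dominates $\mathcal U$ within $\beta$ if and only if $z_{Adapt}(\mathcal U)\le\beta\,z_{Adapt}(W)$ for all data.*

**Proof** Suppose $\mathbf b\le\beta\sum_l\theta_l\mathbf w_l$ with convex weights $\theta_l$, and let $(\mathbf x,\mathbf y)$ be feasible on $W$. Then $\beta\mathbf x$ and $\beta\sum_l\theta_l\mathbf y(\mathbf w_l)$ are feasible for $\mathbf b$, at no more than $\beta$ times the worst-case cost on $W$.

Conversely, the covering instance has $z_{Adapt}(W)\le1$. So every $\mathbf b\in\mathcal U$ satisfies $\mathbf b\le\sum_ly_l\mathbf w_l$ for some $\mathbf y\ge\mathbf 0$ with $\sum_ly_l\le\beta$. Increase $y_1$ until the sum equals $\beta$. ∎

### 2.2 The Worst-Case Ratio of a Space of Decision Rules

Let $\mathcal F$ be a linear space of real functions on $\mathcal U$ that has dimension $n$ and contains the constants. Define $\alpha_{\mathcal F}(\mathcal U)$ in the same way as $\alpha(\mathcal U)$, with every component of $\mathbf y$ restricted to $\mathcal F$. For affine policies, $n=\dim\mathcal U+1$.

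An *$\mathcal F$-certificate* of size $J$ and ratio $a\ge1$ consists of points $\mathbf v_1,\dots,\mathbf v_J\in\mathcal U$ and functions $f_1,\dots,f_J\in\mathcal F$ such that, for all $\mathbf b\in\mathcal U$,

$$
f_j(\mathbf b)\ge0,\qquad\sum_jf_j(\mathbf b)=1,\qquad\mathbf b\le a\sum_jf_j(\mathbf b)\mathbf v_j.\tag{6}
$$

It is enough to have $\sum_jf_j\le1$, since the slack can be added to $f_1$. The points of a certificate dominate $\mathcal U$ within $a$.

**Lemma 2** *If an $\mathcal F$-certificate of ratio $a$ exists, then $\alpha_{\mathcal F}(\mathcal U)\le a$. If $\alpha_{\mathcal F}(\mathcal U)<a$, then there is one of ratio $a$ and size at most $n(m+1)$.*

**Proof** Given a certificate and a feasible solution $(\mathbf x,\mathbf y)$, use $a\mathbf x$ and the policy $a\sum_jf_j(\mathbf b)\mathbf y(\mathbf v_j)$. This proves the first statement.

For the second, choose $\varepsilon>0$ with $(1+\varepsilon)\alpha_{\mathcal F}(\mathcal U)<a$, and a point $\bar{\mathbf b}$ in the relative interior of $\mathcal U$. Let $\{\mathbf v_j\}$ be a finite net of $\mathcal U$ containing $\bar{\mathbf b}$. If the net is fine enough, every $\mathbf b\in\mathcal U$ has a net point $\mathbf v_j$ with $\bar{\mathbf b}+(\mathbf v_j-\mathbf b)/\varepsilon\in\mathcal U$. In particular, $\mathbf b\le\mathbf v_j+\varepsilon\bar{\mathbf b}$.

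The covering instance of the net therefore has $z_{Adapt}(\mathcal U)\le1+\varepsilon$. It has an $\mathcal F$-policy $\mathbf y$ of cost at most $a$, and $f_j=y_j/a$ gives a certificate.

The last two conditions in (6) depend only on the tensor $\sum_jf_j\otimes(1,\mathbf v_j)$, which lies in a space of dimension $n(m+1)$. By Carathéodory's theorem for cones, it is a nonnegative combination of at most $n(m+1)$ of its terms. ∎

### 2.3 The Simplex Domination Factor

In (3), the barycentric coordinates of $\Phi(\mathbf b)$ and the vertices of $S$ form an affine certificate. Hence $\alpha(\mathcal U)\le\sigma(\mathcal U)$. The next lemma passes from certificates to simplices.

**Lemma 3** *Let $n=\dim\mathcal U+1$. If there is an affine certificate of size $K$ and ratio $a$, then there is one of size $n$ and ratio $a\lceil K/n\rceil$. Moreover, $\sigma(\mathcal U)\le a\lceil K/n\rceil$.*

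**Proof** Split the points into at most $n$ groups of size at most $\lceil K/n\rceil$. Replace each group by its average, and add up its weight functions. Since the points are nonnegative, each is at most $\lceil K/n\rceil$ times the average of its group. After adding points of weight zero, we have a certificate with points $\mathbf w_1,\dots,\mathbf w_n$.

Let $\mathbf p_1,\dots,\mathbf p_n\in\mathcal U$ be affinely independent. The points $(1-\varepsilon)\mathbf w_l+\varepsilon\mathbf p_l$ are affinely independent for all small $\varepsilon>0$, because the relevant determinant is a polynomial in $\varepsilon$ that is nonzero at $1$. Using these points multiplies the ratio by at most $1/(1-\varepsilon)$. ∎

## 3 On the Performance of Simplex Bounds

Lemmas 2 and 3 alone give $\sigma(\mathcal U)\le(m+1)\alpha(\mathcal U)$. To do better, we show that a power of a low-rank stochastic matrix is dominated by few nonnegative rank-one matrices.

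The first step of the proof is the standard bound on total sensitivity by a basis of maximal determinant (compare Langberg and Schulman, 2010). Sampling an intermediate variable to reproduce a joint distribution goes back to Wyner (1975).

**Lemma 4** *Let $M$ be a $J\times J$ row-stochastic matrix of rank at most $n$, and let $t\ge1$ be an integer. There are at most $67\,t\,n^{1+1/t}\ln(2J)$ pairs of a nonnegative vector $\gamma_l$ and a probability vector $\omega_l$ such that, for all $i,j$,*

$$
\sum_l\gamma_l(i)\le9t,\qquad M^{t+1}(i,j)\le\sum_l\gamma_l(i)\,\omega_l(j).\tag{7}
$$

**Proof**

*Step 1: a reference distribution.* Among the bases of the row space that consist of rows of $M$, choose one with the largest absolute determinant. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Every row is therefore bounded entrywise by their sum, and $\sum_j\max_iM(i,j)\le n$.

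Let $\pi$ be the probability vector proportional to the column maxima. Then

$$
M^k(i,j)\le n\,\pi(j),\qquad k\ge1.\tag{8}
$$

*Step 2: some intermediate state is easy to sample.* Fix $i,j$ with $M^{t+1}(i,j)>\pi(j)$. Start the chain at $i$ and condition it to be at $j$ at time $t+1$. By (8), the conditional probability of the intermediate path $(z_1,\dots,z_t)$ is

$$
\frac{M(i,z_1)M(z_1,z_2)\cdots M(z_t,j)}{M^{t+1}(i,j)}\le n^{t+1}\pi(z_1)\cdots\pi(z_t).\tag{9}
$$

The conditional law of $z_k$ is

$$
\mu_k(z)=\frac{M^k(i,z)\,M^{t+1-k}(z,j)}{M^{t+1}(i,j)}.
$$

Let $R=(2n^{t+1})^{1/t}$, so that $n\le R\le2n^{1+1/t}$. Let $H_k=\{z:\mu_k(z)>R\pi(z)\}$. Then $\pi(H_k)\le1/R$. By (9), the probability that $z_k\in H_k$ for every $k$ is at most $n^{t+1}R^{-t}=1/2$. Hence

$$
\sum_{k=1}^t\ \sum_{z\notin H_k}\mu_k(z)\ge\frac12.\tag{10}
$$

*Step 3: sampling.* Draw $L=\lceil32\,tR\ln(2J)\rceil$ independent pairs $(k_l,z_l)$, where $k_l$ is uniform on $\{1,\dots,t\}$ and $z_l$ independently has law $\pi$.

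For $i,j$ as in Step 2, the variables

$$
\frac{\mu_{k_l}(z_l)}{R\,\pi(z_l)}\,\mathbb 1[z_l\notin H_{k_l}]
$$

lie in $[0,1]$. By (10), each has mean at least $1/(2tR)$. By the Chernoff bound, their sum is at least $L/(4tR)$, except with probability at most $\exp(-L/(16tR))\le(2J)^{-2}$.

For each $i$, the variables $M^{k_l}(i,z_l)/(n\pi(z_l))$ lie in $[0,1]$ and have mean $1/n$. Their sum is at most $2L/n$, except with probability at most $\exp(-L/(3n))\le(2J)^{-2}$.

All these events hold together with probability at least $1/2$. In that case define

$$
\gamma_l(i)=\frac{4t\,M^{k_l}(i,z_l)}{L\,\pi(z_l)},\qquad\omega_l(j)=M^{t+1-k_l}(z_l,j),\qquad l=1,\dots,L.
$$

The first family of events gives the second inequality in (7) whenever $M^{t+1}(i,j)>\pi(j)$. The second family gives $\sum_{l=1}^L\gamma_l(i)\le8t$. One more pair, $\gamma_0\equiv1$ and $\omega_0=\pi$, covers the remaining entries. Finally, $L+1\le67\,t\,n^{1+1/t}\ln(2J)$. ∎

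We can now replace basis functions by scenarios.

**Theorem 1** *Let $\mathcal F$ be an $n$-dimensional space of functions on $\mathcal U$ containing the constants, and let $\alpha_{\mathcal F}(\mathcal U)<a$. For every integer $t\ge1$, there is an $\mathcal F$-certificate of ratio $9t\,a^{t+2}$ and size at most*

$$
67\,t\,n^{1+1/t}\ln\big(2n(m+1)\big).
$$

*In particular, its set of points $W$ satisfies $z_{Adapt}(W)\le z_{Adapt}(\mathcal U)\le9t\,a^{t+2}z_{Adapt}(W)$ for all data.*

**Proof** By Lemma 2, there is a certificate $(f_j,\mathbf v_j)$ of ratio $a$ and size $J\le n(m+1)$. The matrix $M(i,j)=f_j(\mathbf v_i)$ is stochastic. Its columns are restrictions of functions in $\mathcal F$, so its rank is at most $n$.

By (6), $\mathbf v_i\le a\sum_jM(i,j)\mathbf v_j$. Iterating this inequality and applying Lemma 4, we get

$$
\mathbf v_i\le a^{t+1}\sum_jM^{t+1}(i,j)\mathbf v_j\le a^{t+1}\sum_l\gamma_l(i)\mathbf w_l,\qquad\mathbf w_l:=\sum_j\omega_l(j)\mathbf v_j\in\mathcal U.
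$$

Let $g_l=\frac1{9t}\sum_i\gamma_l(i)f_i$. These functions belong to $\mathcal F$, are nonnegative, and have sum at most $1$. For every $\mathbf b\in\mathcal U$,

$$
\mathbf b\le a\sum_if_i(\mathbf b)\mathbf v_i\le9t\,a^{t+2}\sum_lg_l(\mathbf b)\mathbf w_l.
$$

The last statement follows from Lemma 1. ∎

**Theorem 2** *There is an absolute constant $C$ such that every nonempty convex compact $\mathcal U\subseteq\mathbb R^m_+$, $m\ge2$, satisfies*

$$
\alpha\le\sigma(\mathcal U)\le C\alpha^3(\ln m)^3\exp\big(2\sqrt{\ln\alpha\,\ln m}\big),\qquad\alpha=\alpha(\mathcal U).
$$

**Proof** Apply Theorem 1 to the affine functions, then apply Lemma 3, and let $a$ decrease to $\alpha$. For every integer $t\ge1$ this gives

$$
\sigma(\mathcal U)\le612\,t^2\alpha^{t+2}(m+1)^{1/t}\ln\big(2(m+1)^2\big).
$$

Let $\Lambda=\sqrt{\ln\alpha\ln m}$, and take

$$
t=\Big\lceil\min\big\{\ln m,\sqrt{\ln m/\ln\alpha}\big\}\Big\rceil,
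$$

where the second entry is $+\infty$ if $\alpha=1$. Then $t\le3\ln m$, $\alpha^t\le\alpha\exp(\Lambda)$, and $(m+1)^{1/t}\le2\exp(1+\Lambda)$. ∎

**Corollary 1** *Let $\mathcal U\subseteq\mathbb R^m_+$ be a rational polytope given by inequalities. An affine certificate with at most $m+1$ points, and with ratio at most the upper bound in Theorem 2, can be found in expected polynomial time.*

**Proof** Let $s_0\equiv1$, and let $s_1,s_2,\dots$ be the slacks of the inequalities. By Farkas' lemma, every affine function that is nonnegative on $\mathcal U$ is a nonnegative combination of the $s_j$. By Lemma 2, $\alpha(\mathcal U)$ is therefore the least $a\ge1$ for which there are $(\tau_j,\tilde{\mathbf v}_j)\in\operatorname{cone}(\{1\}\times\mathcal U)$ with

$$
\sum_js_j(\mathbf b)\tau_j\le a,\qquad\sum_js_j(\mathbf b)\tilde{\mathbf v}_j\ge\mathbf b,\qquad\forall\mathbf b\in\mathcal U.
$$

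Duality turns this into a linear program of polynomial size, whose solution gives a certificate of ratio $\alpha(\mathcal U)$. The Carathéodory reduction and the grouping in Lemma 3 take polynomial time. The sampling in Lemma 4 succeeds with probability at least $1/2$, and (7) can be checked directly. ∎

## 4 On the Tightness of the New Bound

We now show that the exponential term in Theorem 2 cannot be removed.

### 4.1 From Markov Chains to Uncertainty Sets

The proof of Theorem 1 extracted a low-rank chain from an uncertainty set. This step can be reversed.

**Lemma 5** *Let $a>1$, and let $M$ be a stochastic matrix of rank at most $r$. Suppose that the vectors $\mathbf u_i\in\mathbb R^{m_1}_+$ have a strictly positive sum and satisfy $\mathbf u_i\le a\sum_jM(i,j)\mathbf u_j$ for all $i$. For every $m\ge m_1+r$, there is a full-dimensional polytope $\mathcal U\subseteq\mathbb R^m_+$ with $\alpha(\mathcal U)\le a$ whose projection on the first $m_1$ coordinates is*

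$$
\{\mathbf u:\ \mathbf 0\le\mathbf u\le\mathbf u'\text{ for some }\mathbf u'\in\operatorname{conv}\{\mathbf u_i\}\}.
$$

**Proof** The column space of $M$ contains $\mathbf e$. Choose $r'<r$ columns that together with $\mathbf e$ form a basis of it. Let $\boldsymbol\xi_i\in[0,1]^{r'}$ list their entries in row $i$, and put $\mathbf s_i=\mathbf e+(a-1)\boldsymbol\xi_i$. The points $\mathbf s_i$ affinely span $\mathbb R^{r'}$, and there are affine functions $f_j$ with $f_j(\mathbf s_i)=M(i,j)$. Define

$$
\mathcal U=\big\{(\mathbf u,\mathbf s):\ \mathbf 0\le\mathbf u\le\mathbf u'\text{ for some }(\mathbf u',\mathbf s)\in\operatorname{conv}\{(\mathbf u_i,\mathbf s_i)\}\big\}\times[1,a]^{m-m_1-r'}.
$$

Convex weights near the uniform ones let $\mathbf s$ range over an open set while keeping all entries of $\mathbf u'$ bounded away from zero. So $\mathcal U$ is full-dimensional.

We check that the functions $f_j(\mathbf s)$ and the points $(\mathbf u_j,\mathbf s_j,\mathbf e)$ form a certificate of ratio $a$. If $(\mathbf u',\mathbf s)=\sum_i\theta_i(\mathbf u_i,\mathbf s_i)$, then $f_j(\mathbf s)=\sum_i\theta_iM(i,j)$. These are convex weights, and

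$$
a\sum_jf_j(\mathbf s)\mathbf u_j\ge\sum_i\theta_i\mathbf u_i\ge\mathbf u.
$$

All other coordinates lie in $[1,a]$ throughout $\mathcal U$, so (6) holds for them as well. ∎

### 4.2 A Bipartite Graph of Low Rank

We need a graph whose rank is much smaller than its number of vertices, and whose dense bipartite subgraphs have few more edges than a star. We take it from the elliptic affine polar graph, a classical strongly regular graph (see Brouwer and Van Maldeghem, 2022), and prove the properties we use.

Let $q\ge8$ be a power of two. For $\zeta\in\mathbb F_{q^2}$, write $\mathrm{Nm}(\zeta)=\zeta^{q+1}$ and $\mathrm{Tr}(\zeta)=\zeta+\zeta^q$. Both lie in $\mathbb F_q$. On the four-dimensional $\mathbb F_q$-space $V=\mathbb F_q\times\mathbb F_q\times\mathbb F_{q^2}$, consider the quadratic form

$$
Q(x)=x_1x_2+\mathrm{Nm}(x_3).
$$

Split $\mathbb F_q$ into two equal halves, and split $V$ into $X$ and $Y$ according to the half containing the first coordinate. For $x\in X$ and $y\in Y$, write $x\sim y$ if $Q(x+y)=0$. Let $G$ be the $X\times Y$ adjacency matrix.

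Given $x$, each choice of $y_1$ in the other half and of $y_3$ determines $y_2$ uniquely. So the size of each side and the degree of every vertex are

$$
N=q^4/2,\qquad D=q^3/2.
$$

**Lemma 6** *The real rank of $G$ is at most $q^3$. Two distinct vertices on the same side have at most $2q^2$ common neighbors, and three have at most $2q$.*

**Proof** Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. The norm takes each nonzero value $q+1$ times, so $\sum_{\xi\in\mathbb F_{q^2}}\chi(h\,\mathrm{Nm}(\xi))=-q$ for $h\ne0$. For nonzero $u,\kappa\in\mathbb F_q$,

$$
\tfrac u\kappa\mathrm{Nm}\big(\xi+\tfrac\kappa u\zeta\big)=\tfrac u\kappa\mathrm{Nm}(\xi)+\mathrm{Tr}(\xi\zeta^q)+\tfrac\kappa u\mathrm{Nm}(\zeta).
$$

Applying $\chi$ and summing over $\xi$ gives

$$
\chi\big(\tfrac\kappa u\mathrm{Nm}(\zeta)\big)=-\frac1q\sum_\xi\chi\big(\tfrac u\kappa\mathrm{Nm}(\xi)+\mathrm{Tr}(\xi\zeta^q)\big).
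$$

For $x\in X$ and $y\in Y$, write $x+y=(u,w,\zeta)$. Then $u\ne0$, and

$$
G(x,y)=\frac1q\sum_{\kappa\in\mathbb F_q}\chi\big(\kappa w+\tfrac\kappa u\mathrm{Nm}(\zeta)\big)
=\frac1q-\frac1{q^2}\sum_{\kappa\ne0}\sum_\xi\chi\big(\kappa w+\tfrac u\kappa\mathrm{Nm}(\xi)+\mathrm{Tr}(\xi\zeta^q)\big).
$$

Each term of the last sum is an additive character of $x+y$, and hence a matrix of rank one. So the rank is at most $1+(q-1)q^2\le q^3$.

Next, $Q$ vanishes on no two-dimensional subspace. Such a subspace would contain a nonzero vector with $x_1=0$ and one with $x_2=0$, and both would have $x_3=0$. It would then contain $(1,1,0)$, where $Q=1$. Consequently, on an affine subspace of dimension $k\ge2$, the function $Q$ is a nonzero polynomial of degree at most two. It has at most $2q^{k-1}$ zeros there.

The bilinear form

$$
\langle z,h\rangle=Q(z+h)+Q(z)+Q(h)=z_1h_2+z_2h_1+\mathrm{Tr}(z_3h_3^q)
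$$

is nondegenerate. If $x+z$ is a common neighbor of $x$ and $x+h$, where $h\ne0$, then $Q(z)=0$ and $\langle z,h\rangle=Q(h)$. This leaves at most $2q^2$ choices of $z$.

A third vertex $x+h'$ adds the equation $\langle z,h'\rangle=Q(h')$. If $h$ and $h'$ are independent, at most $2q$ choices remain. Otherwise $h'=\kappa h$ with $\kappa\ne0,1$, and the equations force $Q(h)=\langle z,h\rangle=0$. Then $Q$ vanishes on the span of $z$ and $h$. So $z$ is one of the $q$ multiples of $h$. ∎

The next lemma is the form in which we use the absence of large dense subgraphs. For $x\in X^t$ and $y\in Y^t$, write $x\sim y$ if they are adjacent in every position.

**Lemma 7** *Let $p=21/20$ and $\eta=1+9q^{-1/105}$. For all $t\ge1$ and all nonnegative functions $f$ on $X^t$ and $g$ on $Y^t$,*

$$
\sum_{x\sim y}f(x)g(y)\le\eta^tD^{t/21}\|f\|_p\|g\|_p,
$$

*where the norms use counting measure.*

**Proof** It suffices to treat $t=1$. For larger $t$, fix the first positions of $x$ and $y$, apply the case $t-1$ to the others, and then apply the case $t=1$ to the resulting norms.

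Write $E(f,g)$ for the left side, and let $\theta=q^{-4/3}$. The exponent conjugate to $p$ is $21$.

First suppose that $\|f\|_p,\|g\|_p\le1$ and $g\le\theta$. For $y\in Y$, let $F_1(y)\ge F_2(y)$ be the two largest values of $f$ on the neighbors of $y$. Let $T(y)$ be the sum of $f(x)f(x')f(x'')$ over ordered triples of distinct neighbors. Put $s=\sum_{x\sim y}f(x)-F_1(y)$. If $s\ge2F_2(y)$, then $T(y)\ge s(s-F_2(y))(s-2F_2(y))$. In all cases,

$$
\sum_{x\sim y}f(x)\le F_1(y)+2F_2(y)+T(y)^{1/3}.\tag{11}
$$

Regularity and Lemma 6 give

$$
\begin{aligned}
\sum_yF_1(y)^{21}&\le D\|f\|_{21}^{21},\\
\sum_yF_2(y)^{21}&\le\sum_y\big(F_1(y)F_2(y)\big)^{21/2}\le2q^2\Big(\sum_xf(x)^{21/2}\Big)^2\le2q^2,\\
\sum_yT(y)&\le2q\|f\|_1^3\le2qN^{3/21}.
\end{aligned}
$$

Also, $\|g\|_{3/2}\le\theta^{1-2p/3}=q^{-2/5}$. Multiply (11) by $g(y)$, sum over $y$, and apply Hölder's inequality to each term. Since $N=qD$, we obtain

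$$
\begin{aligned}
D^{-1/21}E(f,g)&\le\|f\|_{21}\|g\|_p+2(4/q)^{1/21}+2^{1/3}q^{-2/105}\\
&\le\|f\|_{21}\|g\|_p+3.4\,q^{-1/105}.
\end{aligned}\tag{12}
$$

The same bound holds with the two sides exchanged.

Now let $\|f\|_p=\|g\|_p=1$. Write $f=f'+f''$, where $f'$ keeps the values above $\theta$, and split $g$ in the same way. We have $\|f'\|_1,\|g'\|_1\le\theta^{1-p}=q^{1/15}$. Therefore

$$
D^{-1/21}E(f',g')\le D^{-1/21}q^{2/15}=2^{1/21}q^{-1/105}.
$$

Apply (12) to $E(f,g'')$, and its symmetric version to $E(f'',g')$. Use $\|g'\|_{21}\le\|g'\|_p$ and $\|f\|_{21}\le\|f'\|_p+\theta^{19/20}\le\|f'\|_p+q^{-1}$. Adding the three bounds gives

$$
D^{-1/21}E(f,g)\le\|f'\|_p\|g''\|_p+\|f''\|_p\|g'\|_p+9q^{-1/105}.
$$

Since $p\le2$, we have $\|f'\|_p^2+\|f''\|_p^2\le1$, and likewise for $g$. By the Cauchy–Schwarz inequality, the first two terms sum to at most $1$. ∎

### 4.3 Sets That Require Many Scenarios

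We apply the graph to $t$ registers, one at a time. Each step has low rank because of the register on which it acts. Lemma 7 controls all $t$ registers together.

**Theorem 3** *Let $a>1$, let $t\ge1$ be an integer, let $q\ge8$ be a power of two, and let $m\ge2q^{4t+2}$. There is a full-dimensional polytope $\mathcal U\subseteq\mathbb R^m_+$ with $\alpha(\mathcal U)\le a$ and the following property. If $K$ points of $\mathcal U$ dominate $\mathcal U$ within $\beta\le\min\{q/8,\ a^{t+1}/4\}$, then*

$$
K\ge\frac{m\,q}{2^{23}(t+1)\,\eta^{21t}\,\beta^{20}},\qquad\eta=1+9q^{-1/105}.\tag{13}
$$

**Proof**

*Step 1: the chain.* Let $k=\lfloor m/((2t+2)N^tq^2)\rfloor$. We have $k\ge1$, since $(2t+2)2^{-t}\le2$. Let $P$ be the disjoint union of $k$ copies of $\mathbb F_q^2$. Let $\mathcal L$ consist of the graphs of polynomials of degree at most two, in each copy. Then $|P|=kq^2$ and $|\mathcal L|=kq^3$. Each member of $\mathcal L$ has $q$ points, and two members share at most two.

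The chain has layers $0,\dots,t+1$. For $i\le t$, layer $i$ is $Y^i\times X^{t-i}\times\mathcal L$. Layer $t+1$ is $Y^t\times P$. The transitions are as follows.

1. From layer $i<t$, replace the entry in position $i+1$ by a uniformly random neighbor.
2. From layer $t$, replace $\ell\in\mathcal L$ by a uniformly random point of $\ell$.
3. Every state in layer $t+1$ is absorbing.

Let $m_1=N^tkq^2$ be the number of absorbing states. Each of the first $t$ steps is a tensor product of $G/D$ with identity matrices. By Lemma 6, it has rank at most $q^3N^{t-1}|\mathcal L|=2m_1$. The remaining transitions use only $m_1$ columns. So the transition matrix has rank at most $(2t+1)m_1$.

To a state in layer $i$, assign the vector in $\mathbb R^{m_1}_+$ equal to $a^{-i}$ times the law of the state in which the chain is absorbed. These vectors satisfy the hypotheses of Lemma 5, and $m\ge(2t+2)m_1$. Let $\mathcal U$ be the resulting polytope. From now on we look only at its first $m_1$ coordinates.

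*Step 2: the form of a scenario.* Let $\mathbf p_{y,\ell}$ be the uniform distribution on $\{y\}\times\ell$. The absorption law of every state in layers $0,\dots,t$ is a convex combination of these distributions. Hence the $K$ scenarios satisfy

$$
\mathbf w_j\le\sum_{y,\ell}\omega_j(y,\ell)\,\mathbf p_{y,\ell}+\mathbf r_j,\qquad\sum_{y,\ell}\omega_j(y,\ell)\le1,\qquad\|\mathbf r_j\|_1\le a^{-(t+1)},
$$

for some nonnegative $\omega_j$ and $\mathbf r_j$. The vector $\mathbf r_j$ is the contribution of the last layer.

*Step 3: dominating layer $0$.* The vector of a state $(x,\ell)$ in layer $0$ equals $D^{-t}/q$ at the $D^tq$ coordinates $(y,c)$ with $y\sim x$ and $c\in\ell$. By domination, there are convex weights $\theta_j(x,\ell)$ such that, at each of these coordinates,

$$
\frac{D^{-t}}q\le\sum_j\frac{\beta\,\theta_j(x,\ell)\,\omega_j(y,\ell)}q+\beta\sum_j\theta_j(x,\ell)\Big(\sum_{\ell'\ne\ell,\ \ell'\ni c}\frac{\omega_j(y,\ell')}q+\mathbf r_j(y,c)\Big).
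$$

The inequality remains true if each numerator in the first sum is truncated at $D^{-t}$. Now sum over the coordinates. Since $|\ell\cap\ell'|\le2$, the second sum contributes at most $\beta(2/q+a^{-(t+1)})\le1/2$. Therefore

$$
\frac12\le\sum_j\sum_{y\sim x}\min\{D^{-t},\ \beta\,\theta_j(x,\ell)\,\omega_j(y,\ell)\}.\tag{14}
$$

*Step 4: counting.* Let $Z=N^t|\mathcal L|=qm_1$ be the size of layer $0$, and put

$$
\Theta_{j\ell}=\sum_x\theta_j(x,\ell),\qquad\Omega_{j\ell}=\sum_y\omega_j(y,\ell).
$$

Then $\sum_{j,\ell}\Theta_{j\ell}=Z$, $\sum_{j,\ell}\Omega_{j\ell}\le K$, and $\Omega_{j\ell}\le1$.

Sum (14) over $(x,\ell)$, and use $\min\{u,v\}\le u^{1/21}v^{20/21}$. For each $j$ and $\ell$, apply Lemma 7 to $\theta_j(\cdot,\ell)^{20/21}$ and $\omega_j(\cdot,\ell)^{20/21}$. The powers of $D$ cancel, and Hölder's inequality gives

$$
\frac Z2\le\eta^t\beta^{20/21}\sum_{j,\ell}\Theta_{j\ell}^{20/21}\Omega_{j\ell}^{20/21}
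\le\eta^t\beta^{20/21}\sum_{j,\ell}\Theta_{j\ell}^{20/21}\Omega_{j\ell}^{1/21}
\le\eta^t\beta^{20/21}Z^{20/21}K^{1/21}.
$$

Thus $K\ge Z/(2^{21}\eta^{21t}\beta^{20})$. The choice of $k$ gives $m_1\ge m/(4(t+1))$, and (13) follows. ∎

Choosing the parameters gives the lower bounds announced in the introduction.

**Theorem 4** *Let $\Sigma(a,m)$ be the supremum of $\sigma(\mathcal U)$ over all nonempty convex compact $\mathcal U\subseteq\mathbb R^m_+$ with $\alpha(\mathcal U)\le a$. Let $\Lambda=\sqrt{\ln a\ln m}$.*

*(a) For fixed $a>1$ and $m\to\infty$,*

$$
\exp(\Lambda/9)\le\Sigma(a,m)\le\exp\big((2+o(1))\Lambda\big).
$$

*(b) There is an absolute constant $C_0$ such that, if $m\ge16$, $1<a\le m$ and $\Lambda\ge C_0\ln\ln m$, then*

$$
\exp(\Lambda/1000)\le\Sigma(a,m)\le\exp(6\Lambda).
$$

*(c) Fix $a>1$ and an integer $t\ge1$ with $a^{t+1}\ge4$. For all large $m$, there is a polytope in $\mathbb R^m_+$ with $\alpha\le a$ that needs $\Omega(m^{1+1/(4t+2)})$ scenarios to be dominated within $a^{t+1}/4$.*

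*The lower bounds in (a) and (b) come from full-dimensional polytopes that no $m+1$ of their points dominate within the stated factor.*

**Proof** The upper bounds follow from Theorem 2. In (b) we also use $\ln a\le\Lambda$.

For the lower bounds, note that if $\sigma(\mathcal U)<\beta$, then the at most $m+1$ vertices of a simplex dominate $\mathcal U$ within $\beta$. So it suffices to make the right side of (13) larger than $m+1$.

(a) Let $\beta=\exp(\Lambda/9)$. Let $t$ be the least integer with $a^{t+1}\ge4\beta$, and let $q$ be the power of two in $[\beta^{20.1},2\beta^{20.1})$. Then $t=(1+o(1))\Lambda/(9\ln a)$, and

$$
\ln(2q^{4t+2})=\Big(\frac{80.4}{81}+o(1)\Big)\ln m.
$$

So Theorem 3 applies for large $m$. Since $t=O(\ln\beta)$, we have $\eta^{21t}\to1$. The right side of (13) is then $\Omega(m\beta^{0.1}/\ln\beta)$, which exceeds $m+1$.

(b) Let $\beta=\exp(\Lambda/1000)$ and $t=\lceil(\ln m)/\Lambda\rceil$. Let $q$ be the largest power of two not exceeding $\exp(\Lambda/20)$. Since $\Lambda\le\ln m$, we have $t\le2(\ln m)/\Lambda$. Hence

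$$
2q^{4t+2}\le2q^{6t}\le2m^{3/5}\le m,\qquad a^t\ge\exp(\Lambda).
$$

If $C_0$ is large enough, then $\beta\le\min\{q/8,a^{t+1}/4\}$ and $t\le2\ln m$. Also $q\ge\frac12(\ln m)^{C_0/20}$, which gives $\eta^{21t}\le2$. The right side of (13) is therefore at least

$$
\frac{m\exp(0.03\Lambda)}{2^{25}(t+1)},
$$

and this exceeds $m+1$ when $C_0$ is large enough.

(c) Take the largest power of two $q$ with $2q^{4t+2}\le m$, and apply Theorem 3 with $\beta=a^{t+1}/4$. ∎

## 5 Comparison with Two Special Classes of Sets

The loss in Theorem 4(a) occurs for every fixed $a>1$. At $a=1$ it disappears, and we obtain a description of the sets on which affine policies are always optimal for Problem (1).

**Proposition 1** *We have $\alpha(\mathcal U)=1$ if and only if there are a simplex $S\subseteq\mathcal U$ and an affine map $\Phi:\mathcal U\to S$ that fixes $S$ pointwise and satisfies $\Phi(\mathbf b)\ge\mathbf b$ on $\mathcal U$.*

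**Proof** Sufficiency follows from Lemma 2. For necessity, Lemma 2 gives certificates of size $(m+1)^2$ whose ratios tend to $1$. By compactness, there is a certificate $(f_j,\mathbf v_j)$ of ratio $1$.

Let $M(i,j)=f_j(\mathbf v_i)$. The Cesàro limit of the powers of $M$ is $\sum_l\gamma_l\omega_l^T$. Here $l$ ranges over the recurrent classes, $\omega_l$ is the stationary law of class $l$, and $\gamma_l(i)$ is the probability of entering that class from $i$.

Put $\mathbf w_l=\sum_j\omega_l(j)\mathbf v_j$ and $g_l=\sum_i\gamma_l(i)f_i$. The $g_l$ are convex weights. Since $\mathbf v_i\le\sum_jM^k(i,j)\mathbf v_j$ for all $k$, we get

$$
\mathbf b\le\Phi(\mathbf b):=\sum_lg_l(\mathbf b)\mathbf w_l.
$$

Finally, $g_l(\mathbf w_{l'})=\omega_{l'}^TM\gamma_l=\mathbb 1[l=l']$. So the $\mathbf w_l$ are affinely independent and are fixed by $\Phi$. ∎

Call $\mathcal U$ *down-closed* if $\mathbf 0\le\mathbf b'\le\mathbf b\in\mathcal U$ implies $\mathbf b'\in\mathcal U$. Budgeted sets and the nonnegative parts of $\ell_p$-balls are examples. For such sets the simplex can be taken in the axis-parallel form used by Thomä et al. (2022). The associated policy resembles the threshold policies of El Housni and Goyal (2021).

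**Proposition 2** *If $\mathcal U$ is down-closed, then $\sigma(\mathcal U)\le2\alpha(\mathcal U)$.*

**Proof** Drop the coordinates that vanish on $\mathcal U$, and rescale the others so that $\max_{\mathcal U}b_i=1$. This preserves certificates. The origin and all unit vectors $\mathbf e_i$ now belong to $\mathcal U$.

Take a certificate of ratio $a$, and write $f_j(\mathbf b)=f_j(\mathbf 0)+\sum_iP_{ji}b_i$. Put

$$
\mathbf w=\sum_jf_j(\mathbf 0)\mathbf v_j\in\mathcal U,\qquad\tau_i=\sum_j\max\{P_{ji},0\}.
$$

Let $\mathbf b\in\mathcal U$. Setting to zero its coordinates with $P_{ji}>0$ gives a point of $\mathcal U$, at which $f_j\ge0$. Hence $\sum_i\max\{P_{ji},0\}b_i\le f_j(\mathbf b)$. Summing over $j$ gives $\sum_i\tau_ib_i\le1$.

At $\mathbf e_i$, condition (6) gives $1\le a(w_i+\tau_i)$. So $b_i\le a(w_i+\tau_ib_i)$ on $\mathcal U$. The map

$$
\Phi(\mathbf b)=\tfrac12\Big(\mathbf w+\sum_i\tau_ib_i\mathbf e_i\Big)
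$$

therefore satisfies (3) with $\sigma=2a$. It takes values in the simplex with vertices $\mathbf w/2$ and $(\mathbf w+\mathbf e_i)/2$, which lies in $\mathcal U$. ∎

Table 1 collects the results.

| No. | Class of sets | Lower bound | Upper bound |
|---|---|---|---|
| 1 | $\alpha=1$ | $1$ | $1$ |
| 2 | Down-closed | $\alpha$ | $2\alpha$ |
| 3 | $\alpha\le a$, with $a>1$ fixed and $m\to\infty$ | $\exp(\Lambda/9)$ | $\exp((2+o(1))\Lambda)$ |
| 4 | $\alpha\le a$, in the range of Theorem 4(b) | $\exp(\Lambda/1000)$ | $\exp(6\Lambda)$ |

**Table 1** Bounds on the simplex domination factor, with $\Lambda=\sqrt{\ln a\ln m}$. In rows 3 and 4, the lower bound refers to the worst set in the class.

## 6 Concluding Remarks

Bertsimas and Bidkhori (2015) bounded the performance of affine policies by means of an inscribed simplex. We have shown that, once arbitrary affine maps into the simplex are allowed, this method detects every family of sets on which affine policies have a subpolynomial worst-case ratio. Over the sets with ratio at most a fixed $a>1$, the best simplex bound is $\exp(\Theta(\sqrt{\ln a\ln m}))$ in the worst case.

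The proofs of Theorems 1 and 2 use only that the constraint $\mathbf A\mathbf x+\mathbf B\mathbf y(\mathbf b)\ge\mathbf b$ is ordered by a convex cone containing $\mathcal U$. They therefore also apply to semidefinite constraints with positive semidefinite right hand sides.

We have not determined the constant in the exponent of (5), which lies between $1/9$ and $2$. Our results also concern two stages only. A multi-stage version would need a sampling argument that preserves nonanticipativity.
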